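# The Worst-Case Accuracy of the Continuous Theory of Threshold Learning

Claude

*Autonomous unpublished manuscript*

Sklansky and Bershad estimate the learning curve of a trainable threshold detector by solving a differential equation. The largest error of this estimate, over all training lengths, is determined here up to constant factors. The worst case is taken over constituent densities whose derivatives of orders $0,\dots,s$ obey a fixed, sufficiently large bound, and over starting thresholds at bounded distance from an equal-error point. The result holds for every integer $s\ge0$ and every nonincreasing sequence of small increments with divergent sum. No lower bound on the densities is assumed.

For a fixed increment $\Delta$ the worst-case error has order $\Delta^\kappa$, where
$$\kappa=\min\Big\{\frac{s+1}{s+3},\ \frac34\Big\}.$$
Thus bounded densities obey a cube-root law, and smoothness beyond five derivatives gains nothing.

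The lower bound is a "missed peak theorem." For each such training procedure a detector is constructed whose continuous learning curve reaches the best possible success probability. Its true learning curve stays below that value, by the order of the worst-case error, at every training length.

For bounded densities the worst-case height of the variance curve is also found. With a fixed increment it has order $\Delta^{2/3}$.

## 1. INTRODUCTION

We determine how far the continuous theory of the threshold learning process (TLP) can be trusted. That theory, due to Sklansky and Bershad [1], replaces the random motion of a threshold by a deterministic one. It derives the learning curves of all time-varying training procedures from one canonical curve by a change of time scale.

Its accuracy was left unsettled. Eq. (21) of [1] asserts that the true and estimated curves are close at all times, but the error formula in Section 5 of [1] contains a term for which no bound is given.

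A TLP is a Robbins–Monro process [2]. It is also stochastic gradient descent on a convex function whose second derivative is the density of the observations. Earlier approximation theorems for such processes are mainly of two kinds.

The first kind concerns a bounded time interval. Examples are the limit theorem of Norman and Graham [3] and, for decreasing increments, the estimates of Fontaine, De Bortoli, and Durmus [5].

The second kind holds for all time but requires a strictly attracting equilibrium. Examples are Norman [4], Feng et al. [6], and Li and Wang [7]. The closest result is that of Bréhier, Dambrine, and En-Nebbazi [8]. For smooth, strongly convex objectives in any dimension, they show that the differential equation has error $O(\Delta)$ uniformly in time. They name weaker conditions on the objective as a direction for further work.

For a TLP, strong convexity means that the density of the observations is bounded away from zero. We drop this assumption, allow the increments to vary, and prove matching upper and lower bounds.

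### 1.1. The Threshold Learning Process

At trial $n=0,1,\dots$ a source emits $u_n\in\{0,1\}$ and an observer receives a real number $v_n$. The pairs $(u_n,v_n)$ are independent and identically distributed. The probability that $u_n=i$ and $v_n\in dv$ is $f_i(v)\,dv$, and $f_0,f_1$ are the *constituent densities*. The observer guesses 1 when $v_n\ge k_n$, and updates the threshold by
$$k_{n+1}=k_n-\Delta_ne_n,\qquad e_n=u_n-\mathbf 1\{v_n\ge k_n\}.\tag{1}$$
Put
$$R(k)=\int_k^\infty f_0,\qquad L(k)=\int_{-\infty}^kf_1,\qquad S=1-R-L,\qquad F=L-R.\tag{2}$$
Then $S(k)$ is the success probability at threshold $k$, and $E(e_n\mid k_n)=F(k_n)$. Also $|F|\le1$, $F'=f:=f_0+f_1$, and $S'=f_0-f_1$. A zero $\theta$ of $F$ is an *equal-error point*.

Let $s\ge0$ be an integer and let $B\ge1$. The TLP $(f_0,f_1,k_0)$ belongs to the class $\mathcal C_s(B)$ if:

(a) each $f_i$ is of class $C^s$, with $|f_i^{(j)}|\le B$ for $0\le j\le s$;

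(b) $|k_0-\theta|\le B$ for some equal-error point $\theta$.

A training procedure is *admissible* if $1\ge\Delta_0\ge\Delta_1\ge\dots>0$ and $\sum\Delta_n=\infty$.

### 1.2. Discrete and Continuous Learning Curves

The *learning curve* and the *variance curve* are
$$z_n=E\,S(k_n),\qquad q_n=\operatorname{Var}S(k_n).$$
Let $X_t(k)$ solve $dX/dt=-F(X)$ with $X_0=k$. The continuous theory estimates $z_n$ by $z(y_n)$, where
$$\mu(y)=X_y(k_0),\qquad z(y)=S(\mu(y)),\qquad y_n=\sum_{j<n}\Delta_j.\tag{3}$$

### 1.3. The Error Scale

Let $\Delta(y)=\Delta_n$ for $y_n\le y<y_{n+1}$, and put
$$W(T)=\int_0^T\Delta(y)\,dy.\tag{4}$$
Thus $W(y_n)=\sum_{j<n}\Delta_j^2$. With $p=(s-1)/(s+1)$, define
$$\mathcal E_s=\sup_{T\ge1}\ \max\Big\{\min\big(T^{-1},\,W(T)T^{-p}\big),\ \min\big(T^{-3/2},\,W(T)T^{-1/2}\big)\Big\}.\tag{5}$$
We show that the worst-case value of $\sup_n|z_n-z(y_n)|$ over $\mathcal C_s(B)$ has order $\mathcal E_s$, provided that $B$ is large and $\Delta_0$ is small.

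The two terms have a simple interpretation. A threshold that drifts slowly for a time $T$ acquires a variance of about $W(T)$, which blurs any narrow peak of $S$ along its way.

- The first term comes from a long stretch on which the drift is about $1/T$. This stretch can contain a peak of height $1/T$ and width $T^{-1/(s+1)}$.
- The second term comes from a place where $f$ nearly has a double zero. There the peak has height $T^{-3/2}$ and width $T^{-1/2}$, however smooth the densities are.

## 2. BASIC INEQUALITIES

For an admissible procedure $W$ is concave and $W(T)/T$ is nonincreasing. Moreover
$$\Delta(T)\le \frac{W(T)}T,\qquad \Delta_0^2\le W(1)\le\Delta_0,\qquad \sum_{m\le j<n}\Delta_j^2\le W(y_n-y_m).\tag{6}$$
The point $X_t(k)$ lies between $\theta$ and $k$, and
$$F(X_t(k))=F(k)\exp\Big(-\int_0^tf(X_\tau(k))\,d\tau\Big).$$
Hence $|F(X_t(k))|$ is nonincreasing in $t$, and
$$t\,|F(X_t(k))|\le|k-X_t(k)|.\tag{7}$$

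The next two lemmas use standard arguments: a mean-square estimate in the manner of [2], and an exponential drift estimate in the manner of Hajek [10].

**Lemma 1.** *For $m\le n$,*
$$E\big(k_n-X_{y_n-y_m}(k_m)\big)^2\le2W(y_n-y_m).$$

*Proof.* Let $x=X_{y-y_m}(k_m)$. For $j\ge m$ and $y_j\le y\le y_{j+1}$, let $k(y)=k_j-(y-y_j)e_j$. Given the trials before $j$, the derivative of $(k(y)-x)^2$ has expectation
$$-2(k_j-x)\big(F(k_j)-F(x)\big)+2(y-y_j)\,E\big[e_j(e_j-F(x))\big].$$
Since $F$ is nondecreasing, this is at most $4(y-y_j)$. Integrate, sum over $j$, and use (6). Q.E.D.

**Lemma 2.** *Let $I$ be a closed interval, possibly unbounded, and let $0<\eta\le1$. Suppose that $F\le-\eta$ to the left of $I$ and $F\ge\eta$ to the right of $I$. Let $\xi>0$ and $\Lambda(k)=\cosh(\xi\operatorname{dist}(k,I))$. If $\xi\Delta_j\le\eta/2$ for all $j\ge m$, then*
$$E[\Lambda(k_n)\mid k_m]\le\max\{2,\Lambda(k_m)\}\qquad(n\ge m).$$

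*Proof.* The derivative $\Lambda'$ is locally Lipschitz, with $|\Lambda''|\le\xi^2\Lambda$ almost everywhere. Also $F\Lambda'\ge\eta\xi(\Lambda-1)$, and $\Lambda$ grows by a factor of at most $e^{1/2}$ over a distance $\Delta_j$. Write $\Lambda$ for $\Lambda(k_j)$. Taylor's formula gives
$$E[\Lambda(k_{j+1})\mid k_j]\le\Lambda-\eta\xi\Delta_j(\Lambda-1)+\tfrac12e^{1/2}\xi^2\Delta_j^2\Lambda\le(1-a_j)\Lambda+2a_j,$$
where $a_j=\eta\xi\Delta_j/2\in[0,1]$. Induction completes the proof. Q.E.D.

## 3. ERROR ANALYSIS

**Theorem 1.** *There is a constant $C=C(s,B)$ such that, for every TLP in $\mathcal C_s(B)$ and every admissible procedure,*
$$\sup_n|z_n-z(y_n)|\le C\,\mathcal E_s.$$
*When $s=0$, one also has $\sup_nq_n\le C\,\mathcal E_0^2$.*

In this section and in Appendix 1, the positive constants $C,c$ depend only on $s$ and $B$. We translate so that $\theta=0$, and write $\varepsilon=\mathcal E_s$.

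Definition (5) gives $W(1)\le\varepsilon\le1$. Together with the continuity of $W$, it also gives
$$W(T)T^{-p}\le\varepsilon\quad(1\le T\le\varepsilon^{-1}),\qquad W(T)T^{-1/2}\le\varepsilon\quad(1\le T\le\varepsilon^{-2/3}).\tag{8}$$

Let $I=\{k:|F(k)|\le\varepsilon\}$ and $d(k)=1+\operatorname{dist}(k,I)$. Let $m$ be the first index with $y_m\ge1$. For $j\le m$ we have $|k_j-k_0|\le2$. For $j\ge m$ we have $\Delta_j\le W(1)\le\varepsilon$. Lemma 2, with $\eta=\varepsilon$ and $\xi=1/2$, therefore gives
$$\sup_nE\,d(k_n)^2\le C.\tag{9}$$
If $X_t(k)\notin I$, then $X_t(k)$ lies between $I$ and $k$. Hence (7) yields
$$(1+t)\,|F(X_t(k))|\le d(k)\qquad\text{whenever }|F(X_t(k))|>\varepsilon.\tag{10}$$

### 3.1. Bounded Densities

Let $s=0$, so that $p=-1$. By (8), $W(1/\varepsilon)\le\varepsilon^2$. We claim that
$$E\big(S(k_n)-z(y_n)\big)^2\le C\varepsilon^2.\tag{11}$$
This implies both assertions of the theorem for $s=0$.

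If $y_n\le1/\varepsilon$, then (11) follows from Lemma 1 with $m=0$, because $|S'|\le B$.

Otherwise choose $m$ so that $t=y_n-y_m$ lies in $[1/\varepsilon,2/\varepsilon]$. Lemma 1 gives
$$E\big(S(k_n)-S(X_t(k_m))\big)^2\le4B^2\varepsilon^2.$$
Since $|S'|\le F'$, inequality (10) shows that for every $k$ and every $t'\ge1/\varepsilon$,
$$|S(X_{t'}(k))-S(0)|\le|F(X_{t'}(k))|\le\varepsilon\,d(k).$$
Apply this to $(t',k)=(t,k_m)$ and to $(t',k)=(y_n,k_0)$. Then (11) follows from (9).

### 3.2. Differentiable Densities

Let $s\ge1$, so that $0\le p<1$. Define $K=K_1+K_2$, where
$$K_1(\tau)=\min(\tau^{-p},\,\varepsilon^{p-2}\tau^{-2}),\qquad K_2(\tau)=\min(\tau^{-1/2},\,\varepsilon^{-1}\tau^{-2}).\tag{12}$$
The following lemma is proved in Appendix 1. It replaces the exponential decay that strong convexity supplies in [6–8].

**Lemma 3.** *There is a $C^2$ function $H$ with $|H-S|\le10\varepsilon$ such that $U(t,k)=H(X_t(k))$ satisfies*
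$$|U_k(t,k)|+|U_{kk}(t,k)|\le C\,d(k)^2K(1+t)$$
*for all $t\ge0$ and all $k$. Here the subscripts denote derivatives.*

We combine this with the telescoping method of Talay and Tubaro [9]. Put $T=y_n$ and $t_j=T-y_{j+1}$. Then
$$H(k_n)-H(\mu(T))=\sum_{j<n}\Big[U(t_j,k_{j+1})-U\big(t_j,X_{\Delta_j}(k_j)\big)\Big].$$
Both $k_{j+1}$ and $X_{\Delta_j}(k_j)$ lie within $\Delta_j$ of $k_j$. Moreover,
$$\big|E(k_{j+1}\mid k_j)-X_{\Delta_j}(k_j)\big|\le B\Delta_j^2.$$
Expand both terms of the $j$th bracket about $k_j$. Lemma 3 and (9) give
$$|z_n-z(T)|\le20\varepsilon+C\sum_{j<n}\Delta_j^2K(1+t_j).\tag{13}$$

If $T<1$, the sum is at most $2W(1)\le2\varepsilon$.

Suppose that $T\ge1$. The function $\Delta(y)$ is nonincreasing in $y$, while $K(T-y)$ is nondecreasing in $y$. Chebyshev's integral inequality bounds the sum in (13) by
$$\int_0^T\Delta(y)K(T-y)\,dy\le\frac{W(T)}T\int_0^TK(\tau)\,d\tau.$$
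Put $T_1=\min(T,\varepsilon^{-1})$ and $T_2=\min(T,\varepsilon^{-2/3})$. By (12),
$$\int_0^TK_1\le CT_1^{1-p},\qquad\int_0^TK_2\le CT_2^{1/2}.$$
Since $W(T)/T$ is nonincreasing, the sum in (13) is at most
$$C\big[W(T_1)T_1^{-p}+W(T_2)T_2^{-1/2}\big].$$
By (8), this is at most $C\varepsilon$. Theorem 1 is proved. Q.E.D.

*Remark.* Suppose that the increments are not monotonic but are all at most $\Delta\le1$. The same proof applies with $\Delta(y)$ replaced by $\Delta$ and $W(T)$ by $\Delta T$. Every such procedure therefore satisfies the fixed-increment bound.

## 4. THE MISSED PEAK THEOREM

**Theorem 2.** *There are an absolute constant $c>0$ and numbers $B_0,B_1,\dots$ with the following property. For every integer $s\ge0$ and every admissible procedure with $\Delta_0\le c$, some TLP in $\mathcal C_s(B_s)$ satisfies:*

(a) *The constituent densities are infinitely differentiable and have a positive sum. Also $f_0>f_1$ on $(-\infty,0)$ and $f_0<f_1$ on $(0,\infty)$.*

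(b) *The curve $z(y)$ is single-peaked, and $z(y_{n^*})=\max S$ at some trial $n^*$.*

(c) *$z_n\le\max S-c\,\mathcal E_s$ for every $n$.*

Parts (b) and (c) show that Theorem 1 is sharp. They also show that a better choice of time scale cannot make the two curves agree, since such a change preserves the height of a peak. The examples satisfy the hypotheses of the learning shape theorem of [1].

In Sections 4 and 5 the constants $c$ are positive and absolute.

### 4.1. Spreading of the Threshold

The following lemma is proved in Appendix 2.

**Lemma 4.** *There are absolute constants $\delta,c_0\in(0,1/100]$ with the following property. Let $T\ge1$, $0<\eta\le1/100$, and $D=\eta T$. Suppose that $W(T)\le\delta D^2$, that $-1.1D\le k_0\le-0.9D$, and that*
$$|F+\eta|\le\delta\eta,\qquad R\ge\tfrac18,\qquad L\ge\tfrac18\qquad\text{on }[-4D,4D].\tag{14}$$
*Then*
$$P\big(|k_n-x|\ge c_0\sqrt{W(T)}\,\big)\ge c_0$$
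*holds for $x=0$ and every $n$. It holds for every real $x$ when $T/2\le y_n\le3T$.*

Put $\delta_1=10^{-4}\delta$. We assume from now on that $\Delta_0\le\delta_1$.

### 4.2. Construction of the Densities

Fix a smooth probability density $w$ supported in $[1,2]$. Let $0<\eta\le1/100$. Let $\psi\ge0$ be smooth, with $\int\psi\le1/8$, $\psi(0)>0$, and $\psi(v)>\psi(-v)$ for $v>0$. Define
$$\begin{aligned}f_0(v)&=\sigma\,w(-v)+(\tfrac18+\eta)\,w(v)+\psi(-v),\\ f_1(v)&=\tfrac18\,w(-v)+\sigma\,w(v)+\psi(v),\end{aligned}\tag{15}$$
where $\sigma$ makes the total mass equal to one. Then $\sigma\ge0.245>\frac18+\eta$, so part (a) of Theorem 2 holds.

On $[-1,1]$ we have $R,L\ge1/8$ and
$$F(k)=-\eta+\int_{-k}^k\psi.\tag{16}$$
Since $F(0)<0<F(2)$ and $f>0$, there is exactly one equal-error point, and it lies in $(0,2)$. For every $k$,
$$S(0)-S(k)\ge\int_0^{|k|}\big[\psi(v)-\psi(-v)\big]\,dv.\tag{17}$$

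Each example below satisfies (14) with $D=\eta T\le1/100$. Let $n^*$ be the first index with $y_{n^*}\ge T$, and choose $k_0$ so that $\mu(y_{n^*})=0$. Since $y_{n^*}\le1.01T$, condition (14) gives $-1.1D\le k_0\le-0.9D$. The path $\mu$ increases through 0 toward $\theta$, so part (b) holds.

Let $\varphi$ denote the standard normal density.

**EXAMPLE 1** (a narrow peak on a long plateau). Let $T\ge1$ satisfy $W(T)\le\delta_1$. Take
$$D=\frac1{100},\qquad\eta=\frac DT,\qquad h=T^{-1/(s+1)},\qquad\psi(v)=\frac{\delta\eta}h\,\varphi\Big(\frac vh-1\Big).$$
Since $\int\psi=\delta\eta$, Eq. (16) implies (14). Since $\eta\le h^{s+1}$ and $h\le1$, the derivatives of $\psi$ of orders $0,\dots,s$ are bounded in terms of $s$ alone.

With $x=v/h$ we have
$$\psi(v)-\psi(-v)=\frac{\delta\eta}h\,\varphi(x-1)\,(1-e^{-2x}).\tag{18}$$
Hence (17) gives $S(0)-S(k)\ge c\eta\min(1,k^2/h^2)$. By Lemma 4, for every $n$,
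$$S(0)-z_n\ge c\min\big(T^{-1},\,W(T)T^{-p}\big).\tag{19}$$

**EXAMPLE 2** (a near double zero). Let $T\ge1$ satisfy $TW(T)\le\delta_1$. Take
$$D=\frac1{100\sqrt T},\qquad\eta=\frac DT=10^4D^3,\qquad\psi(v)=\delta\,(v+D)^2\varphi(v).$$
Then $\int\psi=\delta(1+D^2)\le1/8$. Also
$$\int_{-4D}^{4D}\psi\le80\,\delta D^3\le\delta\eta,$$
so (14) holds. Each derivative of $\psi$ is bounded independently of $T$.

Here $\psi(v)-\psi(-v)=4\delta Dv\varphi(v)$. Hence (17) gives $S(0)-S(k)\ge cD\min(1,k^2)$. By Lemma 4, for every $n$,
$$S(0)-z_n\ge c\,W(T)T^{-1/2}.\tag{20}$$

### 4.3. Proof of Theorem 2

Both examples lie in $\mathcal C_s(B_s)$ for a suitable $B_s$. Choose $T\ge1$ so that one of the two minima in (5) is at least $\mathcal E_s/2$.

*Case 1: it is the first minimum.* If $W(T)\le\delta_1$, use (19). Otherwise, since $W(1)\le\delta_1$, there is $T'\in[1,T)$ with $W(T')=\delta_1$. At $T'$, the right side of (19) is at least
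$$c\delta_1/T'\ge c\delta_1/T\ge c\delta_1\mathcal E_s/2.$$

*Case 2: it is the second minimum.* If $TW(T)\le\delta_1$, use (20). Otherwise there is $T'\in[1,T)$ with $T'W(T')=\delta_1$. At $T'$, the right side of (20) equals
$$c\delta_1(T')^{-3/2}\ge c\delta_1T^{-3/2}\ge c\delta_1\mathcal E_s/2.$$

This proves part (c). Q.E.D.

## 5. VARIANCE CURVES

The variance bound in Theorem 1 is also sharp.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every admissible procedure with $\Delta_0\le c$, some TLP in $\mathcal C_0(B_0)$ has $\sup_nq_n\ge c\,\mathcal E_0^2$.*

*Proof.* Let $\delta_2\le\delta_1$ be a small absolute constant, and assume that $\Delta_0\le\delta_2$. Choose $T\ge1$ with $T^2W(T)=\delta_2$. Considering arguments above and below $T$ in (5) shows that $\mathcal E_0\le1/T$.

Use Example 1 with $s=0$. Then $h=1/T$ and $W(T)=\delta_2h^2$. Let $Q=[h/400,\,3h/400]$. By (15) and (18), $S'\le-c$ on $Q$.

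The path $\mu$ reaches the midpoint of $Q$ at a time between $y_{n^*}$ and $2T$. Hence there is an $n$ with $T\le y_n\le2T$ and
$$|\mu(y_n)-h/200|\le\Delta_0\le\sqrt{W(T)}.$$
Lemma 1 gives $E(k_n-\mu(y_n))^2\le4W(T)$. For sufficiently small $\delta_2$, Chebyshev's inequality therefore gives $P(k_n\notin Q)\le c_0/2$.

Let $x$ be the point of $Q$ at which $S$ is nearest to $z_n$. For $k\in Q$,
$$|S(k)-z_n|\ge|S(k)-S(x)|\ge c|k-x|.$$
Lemma 4 now yields $q_n\ge cW(T)=c\delta_2T^{-2}\ge c\delta_2\mathcal E_0^2$. Q.E.D.

## 6. POWER-LAW TRAINING PROCEDURES

The running examples of [1] have increments proportional to $t^{-\gamma}$. In our notation they are
$$\Delta_n=\Delta\,(1+n\Delta)^{-\gamma},\qquad0\le\gamma\le1.$$
Below, $\asymp$ denotes equality up to positive factors that depend only on $s$, $B$, and $\gamma$.

**Corollary 1.** *Fix $s$, $B\ge B_s$, and $\gamma$, and put*
$$\beta=\begin{cases}(1-2\gamma)/(1-\gamma),&\gamma<1/2,\\0,&\gamma\ge1/2,\end{cases}\qquad\kappa=\min\Big\{1,\ \frac1{1+\beta-p},\ \frac3{2(1+\beta)}\Big\}.$$
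*For small $\Delta$,*
$$\sup_{\mathcal C_s(B)}\ \sup_n|z_n-z(y_n)|\asymp\Delta^\kappa,$$
*except when $\gamma=1/2$ and $s\le1$. In those two cases the order is $(\Delta\log(1/\Delta))^{1/2}$ for $s=0$ and $\Delta\log(1/\Delta)$ for $s=1$.*

*Proof.* For $\gamma<1$ we have $\Delta(y)\asymp\Delta(1+y)^{-\gamma/(1-\gamma)}$. For $\gamma=1$ we have $\Delta(y)\asymp\Delta e^{-y}$. Hence, for $T\ge1$, $W(T)\asymp\Delta T^\beta$ if $\gamma\ne1/2$, and $W(T)\asymp\Delta\log(1+T)$ if $\gamma=1/2$.

Let $\gamma\ne1/2$. The supremum of the first minimum in (5) has order $\Delta$ if $\beta\le p$. Otherwise it has order $\Delta^{1/(1+\beta-p)}$, attained where the two entries are comparable. Likewise, the supremum of the second has order $\Delta$ if $\beta\le1/2$, and order $\Delta^{3/(2+2\beta)}$ otherwise.

For $\gamma=1/2$, the logarithm affects only the first minimum, and only when $p\le0$. Equating its two entries gives the stated orders. Now apply Theorems 1 and 2. Q.E.D.

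Some values of $\kappa$ follow.

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s\ge5$ |
|---|---|---|---|---|---|---|
| $\gamma=0$ | 1/3 | 1/2 | 3/5 | 2/3 | 5/7 | 3/4 |
| $\gamma=1/4$ | 3/8 | 3/5 | 3/4 | 6/7 | 9/10 | 9/10 |
| $\gamma=1/3$ | 2/5 | 2/3 | 6/7 | 1 | 1 | 1 |
| $\gamma>1/2$ | 1/2 | 1 | 1 | 1 | 1 | 1 |

For $s\ge2$, the worst-case error is of first order in $\Delta$ exactly when
$$\gamma\ge\max\Big\{\frac13,\ \frac2{s+3}\Big\}.$$
For $s=0$ and $\gamma=0$, Theorems 1 and 3 show that the worst-case height of the variance curve has order $\Delta^{2/3}$.

One might try to improve the estimate by adding correction terms in powers of $\Delta$, as Section 5 of [1] suggests. This does not improve the worst-case order.

**Corollary 2.** *Let $\gamma=0$ and $B\ge B_s$, and fix a degree $m$. To each TLP in $\mathcal C_s(B)$ and each $y\ge0$, assign any polynomial $P_y(\Delta)$ of degree at most $m$. Then*
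$$\sup_{\mathcal C_s(B)}\ \sup_y\big|z_{\lfloor y/\Delta\rfloor}-P_y(\Delta)\big|$$
*is not $o(\Delta^\kappa)$ as $\Delta\to0$.*

*Proof.* Suppose that it is. Then all the polynomials are bounded by 2 on a common interval $(0,\Delta^*]$, so their coefficients are uniformly bounded. Letting $\Delta\to0$ and using Theorem 1 gives $P_y(0)=z(y)$. Hence $|P_y(\Delta)-z(y)|\le C\Delta$ uniformly.

Since $\kappa<1$, it follows that $|z_n-z(n\Delta)|=o(\Delta^\kappa)$ uniformly in $n$ and over the class. This contradicts Theorem 2. Q.E.D.

## 7. CONCLUDING REMARKS AND SUMMARY

The continuous theory of [1] is valid uniformly in time over $\mathcal C_s(B)$, with no lower bound on the densities. For small nonincreasing increments, its worst-case accuracy is governed by the single function $W$ through (5).

The error can appear at the point that matters most to a designer. The theory may predict a training length at which performance is optimal, while every predetermined training length falls short by order $\mathcal E_s$.

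Our lower bounds concern the class as a whole. The densities in Section 4 are chosen after the training procedure, and a particular TLP may have a much smaller error.

Two problems remain open here:

1. What is the worst-case height of the variance curve for $s\ge1$?
2. What replaces (5) when the increments are not monotonic?

## APPENDIX 1

*Proof of Lemma 3.* Put $G=|f_0'|+|f_1'|$. Then $|S'|\le f$, and both $|S''|$ and $|f'|$ are at most $G$.

**Step 1: Local bounds.** When $F(k)\ne0$, put
$$\ell(k)=\min\{|k|,\ |F(k)|^{1/(s+1)}\}\in(0,1].$$
We claim that, for $x$ in the closed interval between 0 and $k$,
$$f(x)\le C\frac{|F(k)|}{\ell(k)},\qquad G(x)\le C\frac{|F(k)|}{\ell(k)^2}.\tag{A1}$$
Choose a subinterval $Q$ of length $\ell=\ell(k)$ that contains $x$. Let $P$ be the Taylor polynomial of $f_i$ at $x$, of degree $s$. Since $f_i\ge0$,
$$\int_Q|P|\le\int_Qf_i+2B\ell^{s+1}\le(1+2B)|F(k)|.$$
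All norms on the polynomials of degree at most $s$ are equivalent. Rescaling $Q$ therefore gives
$$|P(x)|+\ell|P'(x)|\le C\ell^{-1}\int_Q|P|,$$
which proves (A1).

Write $X=X_t(k)$ and $J=\partial X/\partial k=F(X)/F(k)$. By (A1), $|F(X)|/|X|\le C|F(k)|/\ell(k)$. Also
$$|F(X)|^{s/(s+1)}\le|F(k)|^{s/(s+1)}\le|F(k)|/\ell(k).$$
Together these give $|F(X)|/\ell(X)\le C|F(k)|/\ell(k)$, that is,
$$0<J\le C\,\ell(X)/\ell(k).\tag{A2}$$

**Step 2: The core.** Put $\nu=\min(s,2)$. If $s\ge2$, then
$$0\le f_i(x+h)\le f_i(x)+hf_i'(x)+Bh^2/2\quad\text{for all }h.$$
This gives Glaeser's inequality $(f_i')^2\le2Bf_i$ [11]. Consequently, for every $s\ge1$, we have $G\le Cf^{1-1/\nu}$, and $f^{1/\nu}$ is $2B$-Lipschitz.

Put $\lambda=f(0)$ and $r=\lambda^{1/\nu}/(4B)\le1/2$. Call $[-r,r]$ the *core*. If $\lambda>0$, then on the core
$$\lambda/4\le f\le9\lambda/4,\qquad G\le C\lambda/r.\tag{A3}$$
If $|k|\ge r$, then $f^{1/\nu}\le6B|k|$ between 0 and $k$. Hence
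$$|F(k)|\le C|k|^{\nu+1}\qquad(|k|\ge r).\tag{A4}$$

**Step 3: The function $H$.** If $\lambda r>4\varepsilon$, take $H=S$. If $\lambda r\le4\varepsilon$, define $H$ by
$$H(0)=S(0),\qquad H'=S'\,\chi(F/\varepsilon).$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 0 on $[-9,9]$ and to 1 outside $(-10,10)$.

In both cases $|H-S|\le10\varepsilon$ and $|H'|\le f$. Where $F\ne0$, we also have $|H''|\le G+Cf^2/|F|$. By (A1),
$$|H'(X)|\le C\frac{|F(X)|}{\ell(X)},\qquad|H''(X)|\le C\frac{|F(X)|}{\ell(X)^2}.$$
For $F(k)\ne0$, differentiation gives
$$U_k=H'(X)J,\qquad U_{kk}=H''(X)J^2+H'(X)J\,\frac{f(X)-f(k)}{F(k)}.\tag{A5}$$
Put $\Gamma=|U_k|+|U_{kk}|$. Using (A1), (A2), and $\ell\le1$, we obtain
$$\Gamma(t,k)\le C\,|F(X)|/\ell(k)^2.\tag{A6}$$

**Step 4: Outside the core.** Put $a=|F(X)|$ and $\tau=1+t$. We claim that
$$a/\ell(k)^2\le C\,d(k)^2K(\tau)\qquad\text{if }|X|\ge r\text{ and }a>\varepsilon.\tag{A7}$$
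Since $a\le|F(k)|$, we have $a/\ell(k)^2\le a^p+a/k^2$. By (10),
$$a^p\le\min(a^p,\,\varepsilon^{p-2}a^2)\le d(k)^2K_1(\tau).$$
If $s=1$, then (A4) gives $a/k^2\le C=Ca^p$, and (A7) follows.

Let $s\ge2$. By (7) and $|F(k)|\le2B|k|$, we have $|k|\ge c\tau a$. By (A4), $|k|\ge ca^{1/3}$. Therefore
$$k^2\ge c\,\tau^2\varepsilon a,\qquad k^2=|k|^{3/2}|k|^{1/2}\ge c\,a\,\tau^{1/2}.$$
Thus $a/k^2\le CK_2(\tau)$, which proves (A7).

**Step 5: The case $\lambda r\le4\varepsilon$.** Here $|F|\le9\varepsilon$ on the core. If $|F(X)|\le9\varepsilon$, then $H'(X)=H''(X)=0$, so $\Gamma=0$. Otherwise (A6) and (A7) give the lemma.

**Step 6: The case $\lambda r>4\varepsilon$.** Here $|F(x)|>\varepsilon$ whenever $|x|\ge r$. The only zero of $F$ is 0, and by continuity we may assume that $k\ne0$.

Suppose first that $|X_{t/2}(k)|\ge r$. Bound $|F(X)|$ in (A6) by $|F(X_{t/2}(k))|$, and apply (A7) at time $t/2$. Since $K(1+t/2)\le4K(1+t)$, the lemma follows.

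Suppose instead that $|X_{t/2}(k)|<r$. The path stays in the core during $[t/2,t]$, so
$$J\le e^{-\lambda t/8},\qquad|F(X)|\le C\lambda r\,e^{-\lambda t/8}.$$
If $|k|\ge r$, then $|F(k)|\ge\lambda r/4\ge r^{s+1}$. Hence $\ell(k)\ge r$, and we use (A6). If $|k|<r$, then (A3) gives $|f(X)-f(k)|/|F(k)|\le C/r$, and we use (A5) and (A3). In either case,
$$\Gamma\le C\frac\lambda r\,e^{-\lambda t/8}\le C\lambda^{1-1/\nu}e^{-\lambda\tau/8}.$$
Finally, $\lambda^{1+1/\nu}=4B\lambda r>\varepsilon$. For $s\ge2$ the last bound is at most
$$C\min(\tau^{-1/2},\,\lambda^{-3/2}\tau^{-2})\le CK_2(\tau).$$
For $s=1$ it is at most $C\min(1,\lambda^{-2}\tau^{-2})\le CK_1(\tau)$. Q.E.D.

## APPENDIX 2

*Proof of Lemma 4.* Write $W$ for $W(T)$. Let $N$ be the first index with $y_N\ge3T$. Since $\Delta_0\le\sqrt W\le D\le T/100$, we have $y_N\le3.01T$ and $W(y_N)\le4W$.

**Step 1: A clipped process.** Run (1) on the same observations, but make each guess using the point of $[-4D,4D]$ nearest to the current threshold. Denote the resulting thresholds and errors by $\tilde k_n$ and $\tilde e_n$. This process agrees with $k_n$ until it leaves that interval.

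Its mean error $\tilde F$ is continuous and nondecreasing, and $|\tilde F+\eta|\le\delta\eta$ everywhere. By (14), the conditional variance of $\tilde e_n$ lies in $[1/5,1]$. Put
$$M_n=\sum_{j<n}\Delta_j\big(\tilde F(\tilde k_j)-\tilde e_j\big),\qquad\bar M=\sqrt W+\max_{n\le N}|M_n|.$$
Then $M_n$ is a martingale, and Doob's inequality gives $E\bar M\le5\sqrt W$.

**Step 2: A pathwise comparison.** Let $\tilde k(y)=\tilde k_n$ on $[y_n,y_{n+1})$, and put
$$\zeta(y)=k_0+\int_0^y|\tilde F(\tilde k(t))|\,dt,\qquad\phi(x)=\int_0^x\frac{\eta\,dv}{|\tilde F(v)|}.$$
Then $\tilde k_n=\zeta(y_n)+M_n$, and $|\tilde k(y)-\zeta(y)|\le\bar M$ for $y\le y_N$. Also $|\phi'-1|\le2\delta$. Since $|\tilde F|$ is nonincreasing, for almost every $y\le y_N$ we have
$$\frac d{dy}\,\phi(\zeta-\bar M)\le\eta\le\frac d{dy}\,\phi(\zeta+\bar M).$$
Integrating gives $|\phi(\zeta(y))-\phi(k_0)-\eta y|\le4\delta\bar M$. Hence, for $n\le N$,
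$$\big|\phi(\tilde k_n)-\phi(k_0)-\eta y_n-M_n\big|\le6\delta\bar M.\tag{A8}$$

**Step 3: Fluctuation of the martingale.** Let $T/2\le y_n\le y_N$. Then $EM_n^2\ge W/10$. The increments of the martingale are bounded by $2\Delta_j$, so Burkholder's inequality bounds $EM_n^4$ by an absolute constant times $W^2$.

For every real $a$, it follows that $E(a+M_n)^4$ is at most an absolute constant times $[E(a+M_n)^2]^2$. The Paley–Zygmund inequality gives an absolute $\alpha\in(0,1/8]$ such that
$$P\big(|a+M_n|\ge\sqrt W/5\big)\ge2\alpha\qquad\text{for every }a.\tag{A9}$$
Put $A=5/\alpha$ and $\Omega=\{\bar M\le A\sqrt W\}$. Then $P(\Omega)\ge1-\alpha$. Now fix $\delta\le1/100$ so that $6\delta A\le1/10$ and $A\sqrt\delta\le1/10$.

On $\Omega$ we have $\bar M\le D/10$. Thus, for $n\le N$,
$$|\tilde k_n-k_0-\eta y_n|\le\delta\eta y_n+D/10\le0.14D.\tag{A10}$$
In particular, on $\Omega$ the clipped process stays in $[-4D,4D]$ and agrees with $k_n$ through trial $N$.

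**Step 4: The three ranges of $n$.** If $y_n<T/2$, then (A10) gives $k_n\le-D/4\le-\sqrt W$ on $\Omega$.

If $T/2\le y_n\le y_N$, let $x$ be any real number. Apply (A9) with $a=\phi(k_0)+\eta y_n-\phi(x)$. By (A8), with probability at least $\alpha$ we have $|\phi(k_n)-\phi(x)|\ge\sqrt W/10$. This implies $|k_n-x|\ge\sqrt W/11$.

Finally, let $n>N$. By (A10), $k_N\ge D$ on $\Omega$. To the left of $I=[D,\infty)$ we have $F\le-\eta/2$. Take $\xi=5/D$. For $j\ge N$, (6) gives
$$\xi\Delta_j\le\frac{5W}{DT}\le5\delta\eta\le\frac\eta4.$$
Lemma 2 therefore applies with $\eta/2$ in place of $\eta$. Since $\Omega$ is determined by the first $N$ trials,
$$P(k_n\le D/2\mid\Omega)\le\frac2{\cosh(5/2)}<\frac12.$$
Hence $k_n\ge D/2\ge\sqrt W$ with probability at least $(1-\alpha)/2$.

The lemma holds with $c_0=\min(\alpha,1/100)$. Q.E.D.
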